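# The Price of Hybrid Regret Bounds for Local Difficulty Indicators Is $\tilde\Theta(T^{1/3})$ in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid regret bound is the minimum of several regret bounds, achieved by one algorithm. This work asks whether bounds that are attainable separately are always attainable together. We consider bounds $\kappa\sqrt{1+D}$ that hold against adaptive environments for any starting and stopping time. Here $D$ is a *local indicator*: a sum of bounded terms, each depending on the previous outcome and, in a Lipschitz way, on the law of the current one. Path-length and corruption level are examples.

The answer is no, and for multi-armed bandits we determine the price up to logarithmic factors. For each large horizon $T$ we construct two local indicators on three arms, each attainable with $\kappa=O(\log T)$, such that every algorithm suffers $\Omega(T^{1/3})$ regret in an environment where one of them is zero. Conversely, with $K$ arms and finitely many outcomes, any fixed number of attainable bounds can be combined at the cost of a constant factor and an additive $O((\kappa^2+K\log(KT))T^{1/3})$. For size-invariant semi-bandits of fixed dimension, an additive $\tilde O(\kappa T^{2/5})$ suffices. These upper bounds are information-theoretic. For linear bandits with a horizon-dependent action set, the price can be $\Omega(\sqrt T)$.

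## 1 Introduction

In multi-armed bandits, combinatorial semi-bandits and linear bandits, the worst-case regret over $T$ rounds is $\tilde\Theta(\sqrt T)$ for fixed dimension. Many algorithms do better in benign environments. *Data-dependent* bounds replace $T$ by a difficulty indicator, such as the loss $L^*$ of the best action, the quadratic variation $Q$, or the path-length $V$ [3, 16]. *Best-of-three-worlds* bounds grow with the square root of the amount of corruption applied to a stochastic environment [8].

A player rarely knows which of these bounds will be smallest. Ito [8] addressed this selection problem with *hybrid* algorithms. His semi-bandit algorithm has regret $\tilde O(\sqrt{d\min\{L^*,Q,V\}})$, up to lower-order terms, together with a best-of-three-worlds guarantee. He also gave a hybrid bound for linear bandits. Further combinations have since been obtained [4, 9, 18].

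Each of these results handles a particular list of bounds, and their success suggests a general principle: *if $\tilde O(\sqrt{D_1})$ and $\tilde O(\sqrt{D_2})$ are attainable, then so is $\tilde O(\sqrt{\min\{D_1,D_2\}})$.* Generic model selection does not decide this. Its overhead is of order at least $\sqrt T$ [1, 13], which erases the advantage of either bound.

### 1.1 Contributions of this work

We show that the principle is false and determine what replaces it. The *price* of a hybrid bound is the term that must be added to the minimum to make it attainable. Table 1 summarizes the results.

Table 1: Worst-case price of combining two local indicators, each attainable with $\kappa=O(\log T)$ (Definitions 1 and 2). The dimension is fixed.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Multi-armed bandits | $\Omega(T^{1/3})$, three arms (Theorem 2) | $\tilde O(T^{1/3})$ (Theorem 1) |
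| Size-invariant semi-bandits | $\Omega(T^{1/3})$, same example | $\tilde O(T^{2/5})$ (Theorem 1) |
| Linear bandits, action set may depend on $T$ | $\Omega(\sqrt T)$ (Theorem 3) | $\tilde O(\sqrt T)$ (known worst-case bound) |

The lower bound applies to all algorithms, including those designed with full knowledge of both indicators. The two indicators are built from path-length and corruption terms. A polynomial gap also occurs for two Lipschitz indicators that depend only on the realized losses (Corollary 1).

The upper bound assumes nothing about how the individual bounds are attained. Its main step turns any attaining algorithm into one that halts before its expected regret becomes large, and rarely halts when the indicator is small. Suppose the actual environment differs from an easy one by $\theta$ per round. The player can either detect the difference, at regret about $1/\theta$, or regard it as $\theta T$ edits of the easy environment, at regret about $\sqrt{\theta T}$. These costs balance at $T^{1/3}$.

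The results have limitations. The upper bound uses a minimax argument and gives no efficient algorithm. The indicators in Theorem 2 depend on $T$, and the hard environments are adaptive. The exact exponent for semi-bandits remains open.

## 2 Problem settings

The player knows a finite action set $\mathcal A\subseteq\mathbb R^d$, with $K=|\mathcal A|\ge2$, and a horizon $T\ge2$. In round $t$ it chooses $a_t\in\mathcal A$ and incurs $\ell_t^\top a_t$, where $\ell_t$ belongs to a finite set $\mathcal L$. Regret is defined by
$$R(a^*)=\mathbf E\Big[\sum_t\ell_t^\top(a_t-a^*)\Big],$$
with the sum over the rounds played. When these are $1,\dots,T$, we write $R_T=\max_{a^*}R(a^*)$. We put $\iota=\log(KT)$ and write TV for total variation distance.

### 2.1 Combinatorial semi-bandits

Here $\mathcal A\subseteq\{0,1\}^d$ and $\mathcal L=Y^d$, where $Y$ is finite and $\{0,1\}\subseteq Y\subseteq[0,1]$. The player observes $\ell_{ti}$ whenever $a_{ti}=1$. The problem is *size-invariant* if all actions have the same number of ones. The *multi-armed bandit* is the case $\mathcal A=\{e_1,\dots,e_K\}$.

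### 2.2 Linear bandits

The player observes only $\ell_t^\top a_t$. We use the normalization $\|a\|_\infty\le1$ and $\|\ell\|_1\le1$.

### 2.3 Assumptions regarding environments

An *outcome* is a pair $z=(\ell,u)\in\mathcal Z=\mathcal L\times\mathcal U$. The unobserved state $u$ ranges over a finite set and lets an indicator have memory. None of our bounds depends on $|Y|$ or $|\mathcal U|$.

A *run* starts in some round $s$, with $z_{s-1}$ chosen by the environment. Before each round $t\le T$, the environment either ends the run or chooses a distribution $P_t$ on $\mathcal Z$. Then $z_t\sim P_t$ is drawn while the player chooses $a_t$. The environment may use private randomness and all earlier actions and outcomes.

**Definition 1.** A *local indicator* is a sequence of measurable functions $f_t(z',P)\in[0,1]$ satisfying $|f_t(z',P)-f_t(z',P')|\le\mathrm{TV}(P,P')$. The difficulty of a run is
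$$D=\mathbf E\Big[\sum_tf_t(z_{t-1},P_t)\Big].$$

The following examples, with $z'=(\ell',u')$, cover the types of indicator in [8].

- $\mathbf E_P\|\ell-\ell'\|_1/d$ gives the normalized path-length.
- $\frac12\mathbf E_P[\|\ell-u\|_2^2/d+\mathbf 1\{u\ne u'\}]$, with $u$ a loss vector held constant, gives the normalized quadratic variation about $u$.
- Replacing $\|\ell-u\|_2^2$ by $\ell^\top u$, with $u$ an action, gives the normalized loss of that action.
- The Wasserstein distance in $\|\cdot\|_\infty$ from the law of $\ell$ to a fixed distribution gives the least expected corruption needed to produce that law.

**Definition 2.** An indicator is *$\kappa$-attainable*, where $\kappa\ge1$, if for each starting round some algorithm satisfies $R(a^*)\le\kappa\sqrt{1+D}$ for every environment and every $a^*$.

Since $D\le T$, such an algorithm always has regret $O(\kappa\sqrt T)$.

## 3 Related work

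The closest work is that of Ito [8], whose selection problem we study in general form. Hybrid guarantees also appear in [9, 16, 18] and, with full information, in [5]. Zhang [17] recently showed that the squared path-length is a further usable indicator against oblivious environments. Dann et al. [4] add a stochastic guarantee to algorithms that are stable under importance weighting. We know of no earlier result on combining arbitrary attainable bounds of the above form.

Corralling [1] combines general bandit algorithms, and an overhead of about $\sqrt T$ is unavoidable in general model selection [13]. There, a base algorithm need not perform well outside its own environment. Theorem 1 shows that this barrier disappears for guarantees that degrade as in Definition 2.

Known incompatibilities concern different comparators [10], nested policy classes [12], static and dynamic regret [12, 14], or pseudo-regret and expected regret [2]. In Theorem 2, both bounds have the same comparators and the same notion of regret. Each is also worst-case optimal up to a logarithm.

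We borrow several tools. Passing to a Bayesian problem by minimax duality follows [11], and choosing actions by their ratio of information to cost follows [15]. Hiding a gap under common noise comes from [7]. Environments that react when the player inspects them appear in [3, 14].

## 4 Combinatorial semi-bandits

### 4.1 Preliminary: existing techniques

**Optimistic bandit algorithms.** The following is Theorem 1, equation (7), of [8], applied to three arms with scalar hints. Constant vectors do not affect that algorithm's choice on the simplex.

**Lemma 1.** *There is a three-armed bandit algorithm $\mathsf B$ with the following property. Let $y_n=\ell_n-m_n\mathbf 1$ be chosen adaptively for at most $T$ steps, with $\ell_n\in[0,1]^3$ and $m_n\in[0,1]$. The algorithm samples an arm $i_n$, observes only $y_{n,i_n}$, and satisfies, for every $i$,*
$$\mathbf E\sum_n(y_{n,i_n}-y_{ni})=O\Big(\sqrt{\log T\cdot\mathbf E\textstyle\sum_ny_{n,i_n}^2}+\log T\Big).$$

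Early termination is covered by padding with zero vectors.

**Affinity.** Let $\rho(p,q)=\sum_y\sqrt{p(y)q(y)}$. We use three standard facts.

- $\mathrm{TV}^2\le1-\rho^2\le2(1-\rho)$.
- If the product of the one-step affinities of two processes is at least $\rho_0$ along every path, their affinity is at least $\rho_0$. This follows by backward induction.
- The *sine law* $\Pr(n)\propto\sin^2(\pi n/J)$ on $\{0,\dots,J\}$ has affinity $\cos(\pi/J)\ge1-\pi^2/(2J^2)$ with its shift by one. This follows from $\sin(x-h)+\sin(x+h)=2\cos h\sin x$.

### 4.2 Proposed algorithm

A *routine* is an algorithm that may halt after any round. For a sufficiently large absolute constant $C$, and a sufficiently large $C_d$ depending only on $d$, define
$$\Pi=\begin{cases}C(\kappa^2+K\iota)T^{1/3}&\text{(multi-armed bandits)},\\ C_d\,\kappa\,T^{2/5}\log T&\text{(size-invariant semi-bandits)}.\end{cases}$$

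**Lemma 2.** *In either setting, let $f$ be a $\kappa$-attainable local indicator. For every starting round and every $B\ge1$, there is a routine such that, in every environment that does not end the run early,*

*(a) $R(a^*)\le2\kappa B+\Pi$ for all $a^*$;*

*(b) $\Pr(\text{halt})\le1/4+D/B^2$.*

*Both $R$ and $D$ refer to the rounds played by the routine.*

Part (a) holds however large $D$ is. This permits the following schedule.

**Algorithm 1** Hybrid algorithm for indicators $f^{(1)},\dots,f^{(k)}$

1. For $n=0,1,2,\dots$, set $B_n=2^n\Pi/\kappa$ and perform step 2.
2. For $j=1,\dots,k$, run the routine for $f^{(j)}$ and $B_n$ from the current round until it halts.

**Theorem 1.** *Consider a multi-armed bandit or a size-invariant semi-bandit. Let $f^{(1)},\dots,f^{(k)}$ be $\kappa$-attainable local indicators, with difficulties $D_1,\dots,D_k$. Algorithm 1 satisfies*
$$R_T=O\Big(k\kappa\sqrt{\min_jD_j}+k\Pi\Big).$$

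All omitted proofs are in the appendix.

### 4.3 Regret analysis

Minimax duality reduces Lemma 2 to a finite task. Given environments $\nu$ and $(\nu_c)_{c\in\mathcal A}$, we need one routine that satisfies (b) under $\nu$ and satisfies (a) for comparator $c$ under each $\nu_c$.

Let $h_t$ be the transcript of actions $a_r$ and feedback $y_r$ through round $t$. Given $h_{t-1}$, define:

- $\pi_t$, the law of $z_t$ under $\nu$;
- $\bar f_t=\mathbf E_\nu[f_t(z_{t-1},P_t)\mid h_{t-1}]$;
- $p_{ta}$ and $q^c_{ta}$, the laws of the feedback of action $a$ under $\nu$ and $\nu_c$;
- $\mu_{ta}$ and $\mu^c_{ta}$, the corresponding mean losses;
- $\epsilon^c_{ta}=\mathrm{TV}(p_{ta},q^c_{ta})$.

These functions of the transcript do not depend on the player's strategy. The likelihood ratios are
$$\Lambda_t^c=\prod_{r\le t}\frac{q^c_{r,a_r}(y_r)}{p_{r,a_r}(y_r)},$$
with zero absorbing. Call $c$ *active* in round $t$ if $\Lambda^c_r\ge1/T$ for all $r<t$. The routine halts after round $t$ if
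$$h_t\text{ is impossible under }\nu,\quad\text{or}\quad\max_c\Lambda_t^c>4K,\quad\text{or}\quad\sum_{r\le t}\bar f_r>B^2.\tag{1}$$

**Lemma 3.** *Any routine with halting rule (1) satisfies (b) under $\nu$. Under $\nu_{a^*}$, the comparator $a^*$ becomes inactive with probability at most $1/T$, and*
$$\mathbf E[I]=O(K\iota),\qquad I=\sum_{t\text{ played}}\ \sum_{c\text{ active}}(\epsilon^c_{t,a_t})^2.$$

The routine runs an attaining algorithm $\mathsf A$ internally. In each round, $\mathsf A$ proposes an action $\alpha_t$ and is handed feedback $\hat y_t$. The round is *faithful* if $a_t=\alpha_t$ and $\hat y_t=y_t$. Let $\mathcal H_t$ consist of $h_t$ and all pairs $(\alpha_r,\hat y_r)$ with $r\le t$. We take $\mathsf A$ in behavioral form, so each proposal uses only its past pairs and fresh randomness.

The next lemma lets us apply the guarantee of $\mathsf A$ under $\nu_{a^*}$, although $\nu_{a^*}$ may have difficulty of order $T$.

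**Lemma 4 (simulation).** *Run such a routine under $\nu_{a^*}$, and let $\sigma$ be an $(\mathcal H_t)$-stopping time no later than its last round. For $t\le\sigma$, let $\tilde\pi_t$ be an $\mathcal H_{t-1}$-measurable law on $\mathcal Z$, with mean losses $\tilde\mu_{ta}$. Suppose that, given $\mathcal H_{t-1}$ and $\alpha_t$, the law of $\hat y_t$ is that of the feedback of $\alpha_t$ under $\tilde\pi_t$. Then*
$$\mathbf E\sum_{t\le\sigma}(\tilde\mu_{t,\alpha_t}-\tilde\mu_{t,a^*})\le\kappa\sqrt{B^2+3+\mathbf E\sum_{t\le\sigma}\big(3\,\mathrm{TV}(\tilde\pi_t,\pi_t)+\mathbf 1\{t\text{ unfaithful}\}\big)}.$$

For multi-armed bandits, set
$$\theta=T^{-1/3},\qquad\Gamma=39\theta T\lceil\log_2T\rceil,\qquad b_t\in\arg\min_a\mu_{ta},\qquad g_{ta}=\mu_{ta}-\mu_{t,b_t}.$$
Arm $a$ is *cheap* if $g_{ta}\le8\theta$, and *costly* otherwise. It is a *contender* if it is active and the sum of $g_{ra}$ over the earlier ordinary rounds of Algorithm 2 is at most $\Gamma$.

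**Algorithm 2** One round of the routine for $\nu,(\nu_c)$ in multi-armed bandits

1. Obtain $\alpha_t$ from $\mathsf A$. Compute $\lambda_t=\max_{a,\,c\text{ active}}(\epsilon^c_{ta})^2/(\theta+g_{ta})$, with an empty maximum equal to zero.
2. If $\lambda_t>\theta$, this is a *test round*. Play a maximizing arm $a$ and hand $0$ to $\mathsf A$.
3. Otherwise this is an *ordinary round*.
   - If $\alpha_t$ is cheap, play it and hand over the true feedback.
   - If $\alpha_t=a$ is costly, *override* it by playing $b_t$. Hand over an independent sample from $q^a_{ta}$ if $a$ is a contender, and from $p_{ta}$ otherwise.
4. Apply rule (1).

Test rounds are few because each one gathers information. Overrides save enough loss to pay for being unfaithful. The cap $\Gamma$ limits the cost of simulating arms that have fallen far behind.

### 4.4 Lower bound

**Theorem 2.** *For every sufficiently large $T$, there are two local indicators for a three-armed bandit such that:*

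*(i) each is $O(\log T)$-attainable;*

*(ii) every algorithm has $R_T=\Omega(T^{1/3})$ in some environment with $\min\{D_1,D_2\}=0$.*

Set
$$M=\lfloor(T/4)^{1/3}\rfloor,\qquad J=32M,\qquad\delta=\frac1{8J},\qquad Y=\delta\mathbb Z\cap[0,1].$$
No hidden state is needed. Divide time into *epochs*, each consisting of $M$ *blocks* and one *final round*. A block has three rounds, called slots 1, 2 and 3. There are $O(M^2)$ epochs, at least $M^2$ of them complete. Table 2 defines a level $\beta_t$ and deviations $e_{t1},e_{t2}$ as functions of $\ell_t$.

Table 2: Quantities used by the two indicators.

| Round | $\beta_t$ | $e_{ti}$ for $i=1,2$ | Intended losses |
|---|---|---|---|
| Slots 1, 2 | $\lvert\ell_{t3}-\frac12\rvert$ | $\lvert\ell_{ti}-\frac12\rvert$ | $(\frac12,\frac12,\frac12\pm\beta)$ |
| Slot 3 | $1-\ell_{t3}$ | $\ell_{ti}$ | $(0,0,1-\beta)$ |
| Final | $\ell_{t3}$ | $(\lvert\ell_{ti}-\ell_{t3}\rvert-\delta)_+$ | within $\delta$ of $(\beta,\beta,\beta)$ |

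Define
$$\phi_t=(\beta_t-\tfrac14)_++\max\{e_{t1},e_{t2}\}+|\beta_t-\beta_{t-1}|,$$
omitting the last term in the first round of an epoch. For $j=1,2$, let
$$f^{(j)}_t=\tfrac14\Big(\mathbf E_{P_t}\phi_t+\mathbf 1\{t\text{ is in slot }j\}\,\big|\mathbf E_{P_t}\ell_{t3}-\tfrac12\big|\Big).\tag{2}$$
Since $0\le\phi_t\le3$, these are local indicators.

Arm 3 previews the common loss of the final round. A player needs this preview to compare the other arms precisely. When $D_j$ is small, the preview is free on average in slot $j$. A player who does not know $j$ must either forgo the preview or pay to find the free slot.

The same construction gives a separation for indicators of the realized losses. Let
$$S_j=\max_{0\le t\le T}\sum_{r\le t,\ r\text{ in slot }j}(\ell_{r3}-\tfrac12),\qquad\hat D_j=S_j+\sum_t\phi_t.$$
Each $\hat D_j$ is nonnegative, $O(T)$, and $O(1)$-Lipschitz in each loss vector.

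**Corollary 1.** *For each $j$, some algorithm has $R_T=O(\log T\sqrt{\log T+\mathbf E\hat D_j})$ in every environment. However, every algorithm has $R_T=\Omega(T^{1/3})$ in an environment with $\min_j\sqrt{\mathbf E\hat D_j}\le T^{1/4}$.*

## 5 Linear bandits

Hybrid bounds for linear bandits, such as those in [8], are uniform over action sets. No analogue of Theorem 1 has that uniformity.

**Theorem 3.** *For every $T$, there are a two-point action set in $\mathbb R^2$ and two $1$-attainable local indicators such that every algorithm has $R_T=\Omega(\sqrt T)$ in an i.i.d. environment with $\min\{D_1,D_2\}=0$.*

*Proof.* Let $J=\lceil8\sqrt T\rceil$, $\delta=1/(2J)$ and $\mathcal A=\{(1,\delta),(1,-\delta)\}$. Take $f^{(1)}=\mathbf E_P(\ell_2)_+$ and $f^{(2)}=\mathbf E_P(-\ell_2)_+$. Always playing the $j$-th action gives regret at most $2\delta D_j\le\sqrt{D_j}$.

Now let $\ell_{t1}/\delta$ be i.i.d. with the sine law, and let $\ell_{t2}$ be constantly $-1/2$ or constantly $1/2$. One difficulty vanishes in each case. For either action, the two feedback laws differ by one grid step. The transcripts are therefore at TV distance at most $\pi\sqrt T/J<1/2$. Each action costs $\delta$ in one of the environments, so the two regrets sum to at least $\delta T/2$. ∎

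## A Appendix

### A.1 Proof of Theorem 1

Conditional on the history at the start of a routine, the continuation is an environment, so Lemma 2 applies. Let $w_n$ be the probability that stage $n$ begins. Part (a) gives $R_T\le3k\kappa\sum_nw_nB_n$. This sum is finite because each routine plays at least one round. Part (b) gives, for every $j$,
$$w_{n+1}\le w_n/4+D_j/B_n^2.$$
Let $m$ be the least index with $B_m^2\ge D_j$, and put $W=\sum_{n\ge m}w_nB_n$. Then
$$W\le B_m+W/2+2D_j\sum_{n\ge m}B_n^{-1}\le5B_m+W/2.$$
Thus $\sum_nw_nB_n\le11B_m$, and $B_m\le\Pi/\kappa+2\sqrt{D_j}$. ∎

### A.2 Proof of Lemma 3

Under $\nu$, each $\Lambda^c$ is a nonnegative supermartingale starting at one. By the maximal inequality, some ratio exceeds $4K$ with probability at most $1/4$. Also $\mathbf E_\nu\sum_t\bar f_t=D$, so Markov's inequality proves (b).

Under $\nu_{a^*}$, the process $1/\Lambda^{a^*}$ is a nonnegative supermartingale. This bounds the probability of inactivity by $1/T$.

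Fix $c$ and write $I_t^c=\sum_{r\le t}(\epsilon^c_{r,a_r})^2$. Since $\rho\le\exp(-\mathrm{TV}^2/2)$, the process $\sqrt{\Lambda_t^c}\exp(I_t^c/2)$ is a supermartingale under $\nu$. Consider the event that at some time $I_t^c>x$, $\Lambda_t^c\ge1/T$, and the routine does not halt. Its $\nu$-probability is at most $\sqrt Te^{-x/2}$. At the first such time $\Lambda_t^{a^*}\le4K$, so its $\nu_{a^*}$-probability is at most $4K\sqrt Te^{-x/2}$.

Outside this event, $c$ contributes at most $x+1$ to $I$. Its contribution never exceeds $T$. Take $x=2\log(4KT^{3/2})$ and sum over $c$. ∎

### A.3 Proof of Lemma 4

We construct an environment for $\mathsf A$ that privately generates a copy of $(\mathcal H_t)$ and ends the run after $\sigma$. Its outcomes are denoted by $\tilde z_t$, and its initial outcome is arbitrary. In round $t$ it does the following.

1. It draws $(z',P')$ so that, given $\mathcal H_{t-1}$, this pair has the law of $(z_{t-1},P_t)$ under $\nu$ given $h_{t-1}$. It couples $z'$ maximally with $\tilde z_{t-1}$, conditional on $\mathcal H_{t-1}$.
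2. It takes the kernel $\mathsf K$ of a maximal coupling from $\pi_t$ to $\tilde\pi_t$, and chooses $\tilde P_t=P'\mathsf K$.
3. After $\tilde z_t\sim\tilde P_t$ is drawn and $\mathsf A$ plays $\alpha_t$, let $\hat y_t$ be the resulting feedback. It draws the rest of $\mathcal H_t$ from its conditional law in the original interaction, given $(\mathcal H_{t-1},\alpha_t,\hat y_t)$.

Step 1 is well defined because the routine halts on transcripts that are impossible under $\nu$.

Since $\mathbf E[P'\mid\mathcal H_{t-1}]=\pi_t$, the outcome $\tilde z_t$ has conditional law $\tilde\pi_t$. It is conditionally independent of $\alpha_t$. By the hypothesis and induction, $(\mathcal H_t)$ has its original law. The regret of $\mathsf A$ is therefore the left-hand side of the claim.

By Definition 1,
$$f_t(\tilde z_{t-1},\tilde P_t)\le f_t(z',P')+\mathrm{TV}(P',P'\mathsf K)+\mathbf 1\{z'\ne\tilde z_{t-1}\}.$$
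Given $\mathcal H_{t-1}$, the first term has mean $\bar f_t$. The mean of the second is at most the probability that $\mathsf K$ moves a sample of $\pi_t$, which is $\mathrm{TV}(\tilde\pi_t,\pi_t)$.

Bound the third term by one in the first round and after each unfaithful round. After a faithful round $t$, the two laws coupled in step 1 are $\tilde\pi_t(\cdot\mid\hat y_t)$ and $\pi_t(\cdot\mid\hat y_t)$. For any feedback map $y=y(z)$,
$$\mathbf E_{y\sim\tilde\pi}\mathrm{TV}\big(\tilde\pi(\cdot\mid y),\pi(\cdot\mid y)\big)\le2\,\mathrm{TV}(\tilde\pi,\pi),$$
where $\pi(\cdot\mid y)=\tilde\pi(\cdot\mid y)$ if $\pi(y)=0$. Indeed, the left side is the distance from $\tilde\pi$ to the law $\tilde\pi(y)\pi(z\mid y)$, and that law is within $\mathrm{TV}(\tilde\pi,\pi)$ of $\pi$.

Finally, rule (1) gives $\sum_t\bar f_t\le B^2+1$. Sum these bounds and apply Definition 2. ∎

### A.4 Proof of Lemma 2

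**Reduction to a fixed tuple.** There are finitely many deterministic routines, and randomized routines are their mixtures. Each instance of (a) or (b) is an affine constraint on this simplex.

Suppose the constraints are infeasible. By compactness, a finite subfamily is infeasible. By the minimax theorem, some convex combination of it is violated by every routine. Mixtures of environments are environments, so this combination groups into one constraint (b), for some $\nu$, and one constraint (a) for each comparator $c$, under some $\nu_c$. It thus suffices to satisfy these $K+1$ constraints for every tuple.

Lemma 3 gives (b). We now fix $a^*$, work under $\nu_{a^*}$, and abbreviate the superscript $a^*$ by $*$.

**Multi-armed bandits.** We use Algorithm 2. Rounds with $a^*$ inactive contribute at most one to the regret. For active $c$,
$$|\mu^c_{ta}-\mu_{ta}|\le\epsilon^c_{ta}\le\sqrt{\lambda_t(\theta+g_{ta})}\le\lambda_t+(\theta+g_{ta})/4.\tag{3}$$

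*Step 1: test rounds.* A test round adds at least $\lambda_t(\theta+g_{t,a_t})>\theta^2$ to $I$. If $a^*$ is active, (3) bounds its conditional regret by
$$2\lambda_t+\tfrac54(\theta+g_{t,a_t})\le4\lambda_t(\theta+g_{t,a_t})/\theta.$$
By Lemma 3, the expected number of test rounds is $O(K\iota/\theta^2)$, and their regret is $O(K\iota/\theta)$.

*Step 2: choice of the stopping time.* In ordinary rounds, (3) gives
$$\epsilon^c_{ta}\le2\theta+g_{ta}/4\qquad(c\text{ active}).\tag{4}$$
For ordinary rounds played with $a^*$ active, set $r_t=\mu^*_{t,a_t}-\mu^*_{t,a^*}$ and $\bar g_t=g_{t,a^*}$. Set both to zero in all other rounds. The arm played in an ordinary round is cheap, so (4) yields
$$r_t\le14\theta-\tfrac34\bar g_t.\tag{5}$$

Let $\tau$ maximize $\mathbf E\sum_{t\le\tau}r_t$ over the finitely many $(\mathcal H_t)$-stopping times, allowing an empty sum. We may take $\tau$ no later than the last round played with $a^*$ active. By optimality, $\mathbf E[\sum_{t<n\le\tau}r_n\mid\mathcal H_t]\ge0$, since otherwise stopping at $t$ on that history would be better. Hence (5) gives
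$$\mathbf E\Big[\sum_{t<n\le\tau}\bar g_n\,\Big|\,\mathcal H_t\Big]\le19\theta T.$$
From any time, the sum of the $\bar g_n$ through $\tau$ thus grows by more than $38\theta T$ with conditional probability at most $1/2$. Each overshoot is at most $1\le\theta T$. Iterating $\lceil\log_2T\rceil$ times shows
$$\Pr\Big(\sum_{t\le\tau}\bar g_t>\Gamma\Big)\le1/T.$$
Let $\sigma$ be the earlier of $\tau$ and the first time the running sum exceeds $\Gamma$. Then $a^*$ is a contender in all ordinary rounds through $\sigma$, and
$$\mathbf E\sum_tr_t\le\mathbf E\sum_{t\le\tau}r_t\le\mathbf E\sum_{t\le\sigma}r_t+1.\tag{6}$$

*Step 3: simulation.* In test rounds, let $\tilde\pi_t$ be a point mass with zero loss vector. In ordinary rounds, give arm $a$ the marginal
$$\tilde p_{ta}=\begin{cases}q^*_{ta}&a\text{ cheap},\\q^a_{ta}&a\text{ a costly contender},\\p_{ta}&\text{otherwise}.\end{cases}$$
Obtain $\tilde\pi_t$ from $\pi_t$ by applying a maximal-coupling kernel to each loss coordinate. The hypothesis of Lemma 4 then holds. By (4), in ordinary rounds
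$$\mathrm{TV}(\tilde\pi_t,\pi_t)\le4K\theta+\tfrac12\sum_{a\text{ contender}}g_{ta}.$$
These terms sum to at most $4K\theta T+K(\Gamma+1)/2=O(K\iota\theta T)$.

In ordinary rounds through $\sigma$, we have $\tilde\mu_{t,a^*}=\mu^*_{t,a^*}$, whether $a^*$ is cheap or costly. For a costly arm $a$, (4) gives
$$\tilde\mu_{ta}\ge\mu_{t,b_t}+\tfrac34g_{ta}-2\theta\ge\mu^*_{t,b_t}+2\theta.$$
Let $N$ be the expected number of overrides through $\sigma$. Only overrides and test rounds can be unfaithful, so Lemma 4 gives
$$\mathbf E\sum_{t\le\sigma}r_t+2\theta N\le\kappa\sqrt{B^2+N+O\big(K\iota(\theta T+\theta^{-2})\big)}.$$
We have $\kappa\sqrt N-2\theta N\le\kappa^2/(8\theta)$ and $\theta T=\theta^{-2}=T^{2/3}$. Combining this with Step 1 and (6),
$$R(a^*)\le\kappa B+O\big((\kappa^2+K\iota)T^{1/3}\big).$$

**Size-invariant semi-bandits.** Set $\theta=T^{-1/5}$, $\zeta_0=K2^{K+1}\theta$ and $\zeta=(d+1)\zeta_0$. We may assume $\zeta\le1$. Otherwise $T$ is bounded in terms of $d$, and a routine that never halts suffices.

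If $\epsilon^c_{ta}>\theta$ for some action $a$ and active $c$, play $a$ and hand zeros to $\mathsf A$. By Lemma 3, there are $O(K\iota/\theta^2)$ such test rounds in expectation. Each has regret at most $d$.

For the other rounds, let $E_a$ be the operator on signed measures on $Y^d$ induced by setting the coordinates outside $a$ to zero. These operators are commuting idempotent contractions in the $1$-norm. Let $\Delta_c$ be the conditional law of $\ell_t$ under $\nu_c$ minus its conditional law under $\nu$. For active $c$, put
$$\chi_c=\Big(\mathrm{Id}-\prod_{a\in\mathcal A}(\mathrm{Id}-E_a)\Big)\Delta_c.$$
Then $E_a\chi_c=E_a\Delta_c$ for every $a$, so $\chi_c$ has total mass zero. Expanding the product gives $\|\chi_c\|_1\le2^{K+1}\theta$.

Start from the measure $\sum_{c\text{ active}}|\chi_c|$, whose mass is at most $\zeta_0$. Add mass at the unit vectors until every coordinate has integral $\zeta_0$. Then add mass at zero until the total is $\zeta$. Call the result $\xi$.

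The routine plays $\alpha_t$. With probability $1/(1+\zeta)$ it hands over the true feedback. Otherwise it hands over feedback generated from $\xi/\zeta$. Attaching a fixed state to the nonnegative measure $\chi_{a^*}+\xi$, define
$$\tilde\pi_t=\frac{\pi_t+\chi_{a^*}+\xi}{1+\zeta}.$$
This law has the required feedback marginals and is within TV distance $\zeta$ of $\pi_t$. The round is unfaithful with probability at most $\zeta$. By size-invariance, $\xi$ contributes equally to all actions, so
$$\tilde\mu_{ta}-\tilde\mu_{t,a^*}=(\mu^*_{ta}-\mu^*_{t,a^*})/(1+\zeta).$$

Apply Lemma 4 through the last round played with $a^*$ active, using zero loss vectors in test rounds. This gives
$$R(a^*)\le2\kappa\sqrt{B^2+4\zeta T+O(K\iota/\theta^2)}+O(dK\iota/\theta^2).$$
Since $K\le2^d$ and $\sqrt{\theta T}=\theta^{-2}=T^{2/5}$, part (a) follows. ∎

### A.5 Proof of Theorem 2(i)

Fix $j$. Set $p=(\log T)/M$ and $\Theta=8M\log T$. For large $T$, we have $p\le1/4$ and $T\le5M^3$.

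**The algorithm.** It uses two copies $\mathsf B_1,\mathsf B_2$ of the algorithm in Lemma 1, and a counter $Z$ starting at zero. Querying is initially *on*, and is switched off permanently once $Z>\Theta$.

At the start of each block, $\mathsf B_1$ supplies a distribution, denoted by $x_t$ throughout that block. In each round of the block:

- Independently draw $i_t\sim x_t$ and $\omega_t\in\{1,-1,0\}$, the latter with probabilities $p,p,1-2p$.
- Play $i_t$, unless querying is on, the slot is $j$, and $\omega_t=1$. In that case play arm 3, which we call a *query*.
- If querying is on and the slot is $j$, add $\omega_t(\ell_{t,a_t}-1/2)$ to $Z$.

Put $y_t=\ell_t-\frac12\mathbf 1$ in slots 1 and 2, and $y_t=\ell_t$ in slot 3. Put $y_t=0$ outside the run. After the block, choose one of its three rounds $t$ uniformly. Report to $\mathsf B_1$ the arm $i_t$ and the value $y_{t,i_t}\mathbf 1\{\omega_t=0\}$. This is a valid bandit step, because $i_t$ is conditionally independent of the vector $y_t\mathbf 1\{\omega_t=0\}$.

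Final rounds are played by $\mathsf B_2$. Its hint is the level observed at the latest query in the current epoch, or zero if there was none.

Write $\Phi=\mathbf E\sum_t\phi_t\le4D_j$. The regret has three parts.

**The recommendations of $\mathsf B_1$.** With sums over block rounds, let
$$G(i)=\mathbf E\sum_t(x_t^\top\ell_t-\ell_{ti}),\qquad X=\mathbf E\sum_tx_{t3}.$$
The regret of $\mathsf B_1$ is $(1-2p)G(i)/3$. Since $y_{ti}^2\le\phi_t$ for $i=1,2$, Lemma 1 gives
$$G(i)\le O\big(\sqrt{(\Phi+X)\log T}+\log T\big).$$
In a complete block, $\sum_t(\ell_{t3}-\ell_{t1})\ge\frac14-\sum_t\phi_t$ and $\ell_{t2}-\ell_{t1}\ge-2\phi_t$. At most two blocks are incomplete, so $G(1)\ge X/12-2\Phi-O(1)$. Combining the two inequalities yields
$$X=O(\Phi+\log T),\qquad G(i)\le O\big(\sqrt{\Phi\log T}+\log T\big).\tag{7}$$

**The queries.** In slot $j$ with querying on, condition on the past and on $\ell_t$. The extra loss caused by querying and the increment of $Z$ both have mean
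$$p(\ell_{t3}-x_t^\top\ell_t).\tag{8}$$
The total expected extra loss therefore equals the expected final value of $Z$.

Averaging (8) over $P_t$ gives at most $4pf_t^{(j)}$. Thus $Z$ is a martingale plus a compensator that never exceeds $pU$, where $U=4\sum_tf^{(j)}_t$. The expected extra loss is at most
$$\min\{\Theta+1,\ p\,\mathbf EU\}\le3\log T\sqrt{\mathbf EU}.\tag{9}$$

The martingale has increments bounded by one and total conditional variance at most $pT$. By Freedman's inequality [6], it ever reaches $x$ with probability at most $\exp(-x^2/(2pT+2x/3))$. At $x=\Theta/2$ this is at most $1/T$. Markov's inequality for $U$ then gives
$$\Pr(\text{querying is switched off})\le\frac1T+\frac{\mathbf EU}{4M^2}.\tag{10}$$

**The final rounds.** If an epoch contains a query, the hint error on every arm is at most $\min\{1,\delta+\sum_{t\in\text{epoch}}\phi_t\}$. Its square is at most $2\delta^2+2\sum_{t\in\text{epoch}}\phi_t$.

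Apart from the first epoch of the run, a completed epoch lacks a query only if querying was switched off or all its $M$ coins in slot $j$ differed from $1$. The latter event has probability $(1-p)^M\le1/T$. There are $O(M^2)$ epochs and $M^2\delta^2=O(1)$. By (10), the expected total squared hint error is $O(1+\Phi+\mathbf EU)$.

Apply Lemma 1 to $\mathsf B_2$ and add (7) and (9). For every arm $i$,
$$R(i)\le O\big(\log T\sqrt{1+\Phi+\mathbf EU}\big).\tag{11}$$
Since $\mathbf EU=4D_j$, this proves (i). ∎

### A.6 Proof of Theorem 2(ii)

For $j,i\in\{1,2\}$, define an environment $\nu_{ji}$ as follows. In each epoch, draw a fresh $\beta=1/8+\delta n$, where $n$ has the sine law on $\{0,\dots,J\}$. Use the intended losses of Table 2 in all block rounds. The signs are independent, with mean zero in slot $j$ and mean $1/J$ in slot $3-j$.

Call any play of arm 3 in a block round an *inspection*. In the final round all arms have loss $\beta$, except that arm $i$ has loss $\beta-\delta$ if the epoch contained no inspection. Then $\phi_t=0$ in every round, so $D_j=0$.

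Every round has nonnegative conditional expected regret against arm $i$. The following *mistakes* each cost at least $\delta$ in conditional expectation:

- an inspection outside slot $j$;
- playing an arm other than $i$ in the final round of an epoch with no inspection.

Stop the transcript at the $M^2$-th inspection or at the end of epoch $M^2$, whichever comes first. Let $N_{ji}$ count the mistakes for $\nu_{ji}$ in this transcript. The number of inspections plus the number of completed epochs without one is at least $M^2$. Each yields a mistake for at least two of the four pairs $(j,i)$. Hence $\max_{j,i}N_{ji}\ge M^2/2$ on every transcript.

Let $\nu_0$ be the same environment with all signs fair and no advantage in final rounds. For some pair, $\Pr_{\nu_0}(N_{ji}\ge M^2/2)\ge1/4$.

The one-step feedback laws of $\nu_0$ and $\nu_{ji}$ differ in only two situations.

- An inspection in slot $3-j$ reveals a biased sign, with affinity at least $1-1/(2J^2)$.
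- Playing $i$ in a final round without an inspection reveals a shifted sine law, with affinity at least $1-\pi^2/(2J^2)$.

Each occurs at most $M^2$ times. The stopped transcripts thus have affinity at least $1-6M^2/J^2$, and TV distance at most $\sqrt{12}/32<1/8$. Under $\nu_{ji}$, therefore,
$$R_T\ge\frac18\cdot\frac{M^2}2\cdot\delta=\frac M{4096}=\Omega(T^{1/3}).\qquad∎$$

### A.7 Proof of Corollary 1

Use the algorithm of Appendix A.5, but take the sum of (8) as the compensator of $Z$. In slot $j$,
$$\ell_{t3}-x_t^\top\ell_t\le(\ell_{t3}-\tfrac12)+\phi_t+x_{t3}.$$
Querying is on during an initial segment of the run. The compensator therefore never exceeds $pU$, now with $U=\hat D_j+\sum_tx_{t3}$. The martingale has the same increment and variance bounds, so (9)–(11) remain valid. By (7), $\mathbf EU=O(\mathbf E\hat D_j+\log T)$, which proves the first claim.

Under $\nu_{ji}$, we have $\hat D_j=S_j$. This is the maximum of a martingale with increments bounded by $1/4$. Doob's inequality gives $\mathbf E\hat D_j\le\sqrt T$, and Appendix A.6 gives the second claim. ∎
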